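\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem*{theorem}{Theorem}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Optimal Model Selection in RDD Using Placebo Zones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kettlewell and Siminski (2022) choose among regression discontinuity estimators by minimizing the mean squared estimate at placebo thresholds. Their main theorem concerns a uniform design with independent homoskedastic errors, cubic conditional means and a linear treatment effect. It says that each symmetric local polynomial estimator of order at least one has the same mean squared error at the placebo thresholds as at the real one, so that a long placebo zone reveals the best candidate. We derive the result from a single identity, without calculating any bias. As in the original argument, the design must be exactly balanced, and we take it to be an evenly spaced grid. Equality of mean squared errors needs nothing further. For consistent selection from a finite set of candidates, we also require that averages of the squared errors converge to their variance, as they do when the errors are identically distributed. This condition is absent from the original statement, and an example shows that it cannot be omitted.
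\end{abstract}

\noindent\textbf{Keywords:} regression discontinuity; placebo thresholds; bandwidth selection

\section{Introduction}

In a sharp regression discontinuity design (RDD), treatment switches on when a running variable $X$ reaches a threshold, which we place at zero. The effect of treatment on an outcome $Y$ at that point is
\begin{equation}
\tau=\lim_{x\downarrow0}E[Y|X=x]-\lim_{x\uparrow0}E[Y|X=x].
\end{equation}
The usual estimator fits a polynomial on each side and reports the gap between the two fits. Its mean squared error (MSE) depends on the bandwidth and the polynomial order, both of which the researcher has to choose.

Thresholds at which nothing happens can help. Imbens and Lemieux (2008) use them to check a specification, and Ganong and J\"ager (2018) use them for inference. Kettlewell and Siminski (2022) (KS) use them for model selection: they run each candidate estimator at many placebo thresholds and keep the one whose estimates have the smallest mean square. Their main theoretical result is that this rule is `asymptotically optimal' for a class of cubic data generating processes (DGPs). As the placebo zone lengthens, it selects the candidate with the lowest MSE at the real threshold.

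The only earlier proof we know of is in Appendix A of KS. It obtains the bias of a local linear estimator from omitted variable formulas and the projections of $x^2$ and $x^3$ on each side of the threshold. It then re-expands the DGP about a placebo threshold and compares coefficients. Higher polynomial orders are asserted in a footnote, and convergence of the placebo average is inferred from the equality of its terms' expectations.

In this paper we show that the bias never has to be found. \emph{Shifting a cubic changes it by a quadratic, and a symmetric RDD estimator reports no jump in a quadratic.} The estimation error at every threshold is therefore the same constant plus the same weighted sum of the nearby noise. Taking the expectation of its square gives equality of MSEs, and averaging its square gives convergence. The complete proof, in Appendix A, has three displayed equations, against eighteen in the original. It treats all orders $p\geq1$ at once and includes the convergence step. Its only tools are linearity of least squares and Chebyshev's inequality.

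The ingredients have precedents. Closest is the argument of KS itself, which uses both the cancellation of the quadratic term under symmetry and the invariance of the cubic coefficient under shifts. Our simplification is to apply the estimator directly to the difference between the shifted and unshifted conditional means. Asymptotic versions of the cancellation appear in Imbens and Kalyanaraman (2012) and Arai and Ichimura (2014). Treating an RDD estimator as a weighted sum of outcomes is standard (e.g.\ Gelman \& Imbens, 2019), and Ghosh, Imbens and Wager (2025) combine this view with a linear treatment effect so that bias is governed by the third derivative. Our averaging step is the textbook argument for the sample variance of a moving average (Brockwell \& Davis, 1991, Chapter 7). Similar averages of squared contrasts are used to estimate error variances by Hall, Kay and Titterington (1990).

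Section \ref{sec-theory} states the theorem. Section \ref{sec-dgps} explains, with counterexamples, three places where its wording has to be more precise than that of KS. Section \ref{sec-conc} concludes. Appendix A proves the theorem and Appendix B verifies the claims of Section \ref{sec-dgps}.

\section{Asymptotic Optimality of Placebo Zone Selection}\label{sec-theory}

Observations are independent, and we index them by their value $x$ of the running variable. The observed outcome $Y_x$ equals the potential outcome $Y_x(1)$ if $x\geq0$ and $Y_x(0)$ otherwise. Write $\mu_t(x)=E[Y(t)|X=x]$, so that $\tau=\mu_1(0)-\mu_0(0)$, and let $\eps_x=Y_x-E[Y_x]$. We number the assumptions as KS do.
\begin{enumerate}
\item The design is uniform: there is one observation at each point of an evenly spaced grid that is symmetric about zero, and thresholds are multiples of the grid spacing.\footnote{KS use the words `uniformly distributed' both for this assumption and for the grid $x=i-100.5$ of their simulations. Their proof conditions on the design, takes the same number of observations on each side, and uses exact symmetry between the sides. See also Section \ref{sub-random}.}
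\item Both potential outcomes have variance $\sigma^2<\infty$ at every $x$.
\item $\mu_0$ and $\mu_1$ have zero fourth derivatives, so they are polynomials of degree at most three.
\item $\mu_1-\mu_0$ has zero second derivative, so $\mu_1(x)-\mu_0(x)=\tau+\vartheta x$.
\end{enumerate}

A candidate consists of a bandwidth $b$ and an order $p\geq1$. At a threshold $k$, it fits polynomials of degree $p$ by least squares on $(k-b,k)$ and on $(k,k+b)$, each of which must contain at least $p+1$ observations. The estimate $\hat\tau_k$ is the right fit minus the left fit, evaluated at $k$. The candidate's performance at the real threshold is $\MSE=E(\hat\tau_0-\tau)^2$. A placebo threshold is one with $|k|\geq b$.

The placebo zone consists of $m$ thresholds $k_0,k_0+1,\dots,k_0+m-1$, where $k_0\geq b$ may depend on the candidate. Angle brackets denote an average over these values of $k$. The KS rule selects a candidate that minimizes
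\begin{equation}
Q_m=\av{\hat\tau_k^2}.
\end{equation}
The set of candidates is fixed and finite.\footnote{The KS procedure requires a maximum bandwidth. On a grid, this leaves only finitely many distinct candidates.} Limits are taken as $m\to\infty$ with the grid spacing fixed. For these limits we need homoskedasticity to show up in the sample:
\begin{equation}\tag{V}\label{eq-V}
\av{\eps_{k+u}^2}\to\sigma^2\ \text{ in probability, for each grid point }u.
\end{equation}
By the weak law of large numbers, \eqref{eq-V} holds automatically if the errors are identically distributed, or if their fourth moments are bounded.

\begin{theorem}
Suppose that assumptions 1--4 hold.
\begin{enumerate}
\item[(a)] For every candidate and every placebo threshold $k$, we have $E[\hat\tau_k^2]=\MSE$.
\item[(b)] Under \eqref{eq-V}, $Q_m\to\MSE$ in probability for every candidate. The probability that the selected candidate has the lowest MSE tends to one.
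\item[(c)] If $\mu_0$ has degree at most two, (a) and (b) also hold for candidates with unequal left and right bandwidths, with $b$ the larger of the two. If $\mu_0$ has degree at most one and $\vartheta=0$, they also hold for candidates of order zero.
\end{enumerate}
\end{theorem}

Part (a) is equation (A1) of KS, part (b) is their asymptotic optimality, and part (c) contains the remaining extensions from their footnote.

\section{Stylized DGPs outside the theorem}\label{sec-dgps}

Our statement adds \eqref{eq-V}, specifies the meaning of `uniform', and sets $\vartheta=0$ for order zero. In each case the conclusion would be false without the qualification. The proof of the theorem does not use this section.

\subsection{Equal variances without a law of large numbers}\label{sub-V}

Suppose that assumptions 1--4 hold and that placebo thresholds are one grid step apart. Then $Q_m\to\MSE$ in probability for any given candidate \emph{if and only if} \eqref{eq-V} holds. In this setting, part (b) therefore covers every case in which the limit asserted by KS is true. Without \eqref{eq-V}, selection itself can fail. There is a DGP satisfying assumptions 1--4 for which the rule almost surely settles on the worse of two local linear candidates.

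\subsection{A randomly drawn running variable}\label{sub-random}

One might instead read assumption 1 as independent uniform draws at a fixed density, which on an unbounded range means a Poisson process. The two sides of a window are then no longer mirror images. A local linear estimator responds to curvature, and the curvature of a cubic grows without bound along the placebo zone. There is such a DGP, with normal errors, for which the rule selects the candidate with the higher unconditional MSE with probability tending to one.

\subsection{Order zero with a heterogeneous effect}\label{sub-zero}

For order zero, KS strengthen assumption 3 to linear conditional means but retain assumption 4. If $\vartheta\neq0$, however, a difference in means has a different bias at the real threshold than at the placebo thresholds. This can reverse the ranking of two candidates, even on a grid with normal errors.

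\section{Conclusion and practical implications}\label{sec-conc}

Under assumptions 1--4, a placebo estimate is the real estimation error recomputed with the noise from another window. This one fact, together with a law of large numbers for the squared errors, accounts for the optimality of the KS rule. It also shows what to watch in applications. The guarantee for local linear estimators with cubic means depends on balance between the two sides of each window. With unequal bandwidths or irregularly spaced data, distant placebo thresholds can penalize a candidate for curvature that is absent at the real threshold.

\section*{References}
\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=0pt}
\item Arai, Y., \& Ichimura, H. (2014). \emph{Simultaneous selection of optimal bandwidths for the sharp regression discontinuity estimator}. arXiv:1407.7697.
\item Brockwell, P. J., \& Davis, R. A. (1991). \emph{Time series: Theory and methods} (2nd ed.). Springer.
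\item Ganong, P., \& J\"ager, S. (2018). A permutation test for the regression kink design. \emph{Journal of the American Statistical Association, 113}, 494--504.
\item Gelman, A., \& Imbens, G. (2019). Why high-order polynomials should not be used in regression discontinuity designs. \emph{Journal of Business \& Economic Statistics, 37}, 447--456.
\item Ghosh, A., Imbens, G., \& Wager, S. (2025). \emph{PLRD: Partially linear regression discontinuity inference}. arXiv:2503.09907.
\item Hall, P., Kay, J. W., \& Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. \emph{Biometrika, 77}, 521--528.
\item Imbens, G., \& Kalyanaraman, K. (2012). Optimal bandwidth choice for the regression discontinuity estimator. \emph{Review of Economic Studies, 79}, 933--959.
\item Imbens, G., \& Lemieux, T. (2008). Regression discontinuity designs: A guide to practice. \emph{Journal of Econometrics, 142}, 615--635.
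\item Kettlewell, N., \& Siminski, P. (2022). \emph{Optimal model selection in RDD and related settings using placebo zones}. arXiv:2212.04043.
\end{list}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proof of the Theorem}

Fix a candidate, and let $J[g]$ be the jump it reports at zero when given the data $g(u)$. Least squares is linear in the data, so $J[g]=\sum_u w_u\,g(u)$ for fixed weights on the grid points $0<|u|<b$. Put $B=J[\mu_0]$. Let $\tau_0=\tau$, and let $\tau_k=0$ at placebo thresholds. Everything follows from the identity
\begin{equation}\label{eq-key}
\hat\tau_k-\tau_k=B+\sum_u w_u\,\eps_{k+u}\qquad\text{for }k=0\text{ and for }|k|\geq b.
\end{equation}

\paragraph{The identity.} We use two properties of $J$.
\begin{enumerate}
\item[(i)] If $g$ is linear on each side of zero, both fits are exact, so $J[g]$ is the jump in $g$.
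\item[(ii)] If $g$ is even, the two fits are mirror images, so $J[g]=0$.
\end{enumerate}
A shift by $k$ maps the grid onto itself, so $\hat\tau_k$ is obtained by applying $J$ to
\begin{equation}\label{eq-split}
Y_{k+u}=\mu_0(u)+\big[\mu_0(k+u)-\mu_0(u)\big]+\big(\tau+\vartheta(k+u)\big)\mathbf 1(k+u\geq0)+\eps_{k+u}.
\end{equation}
The first term gives $B$. In the second, the $u^3$ terms cancel, leaving a straight line plus a multiple of $u^2$. It gives zero, by (i) and (ii). The third term gives $\tau_k$, by (i), since the indicator switches at $u=0$ if $k=0$ and is constant on the window if $|k|\geq b$. This proves \eqref{eq-key}.

\paragraph{Part (a).} The right side of \eqref{eq-key} has mean square $B^2+\sigma^2\sum_u w_u^2$, whatever the value of $k$. This number is therefore both the MSE and the value of $E[\hat\tau_k^2]$ at every placebo threshold.

\paragraph{Part (b).} Square \eqref{eq-key} and average over the placebo zone:
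\begin{equation}\label{eq-square}
Q_m=B^2+\sum_u w_u^2\av{\eps_{k+u}^2}+2B\sum_u w_u\av{\eps_{k+u}}+2\sum_{u<v}w_uw_v\av{\eps_{k+u}\eps_{k+v}}.
\end{equation}
Each average in the last two sums has $m$ uncorrelated terms with mean zero. For the products, this is because $\eps_{k+u}$ has mean zero and is independent of $\eps_{k+v}\eps_{l+u}\eps_{l+v}$ when $u<v$ and $k<l$. These averages thus have variance $\sigma^2/m$ or $\sigma^4/m$, and tend to zero in probability. By \eqref{eq-V}, what remains tends to $B^2+\sigma^2\sum_uw_u^2=\MSE$. Hence, with probability tending to one, each of the finitely many suboptimal candidates has a larger $Q_m$ than an optimal one.

\paragraph{Part (c).} Symmetry was used only to remove $u^2$ from the second term of \eqref{eq-split}. If $\mu_0$ has degree at most two, that term is a straight line and (i) suffices. For order zero, (i) holds with `constant' in place of `linear'. This suffices when $\mu_0$ has degree at most one and $\vartheta=0$, because the second and third terms are then constant on each side. In both cases \eqref{eq-key} holds, and so do (a) and (b). \qed

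\section{Details for the stylized DGPs}

\paragraph{Section \ref{sub-V}: necessity of \eqref{eq-V}.} The last two sums in \eqref{eq-square} tend to zero whether or not \eqref{eq-V} holds. When the grid spacing is one, $\av{\eps_{k+u+1}^2}-\av{\eps_{k+u}^2}$ telescopes, and its expected absolute value is at most $2\sigma^2/m$. So for any fixed grid point $v$,
\[
Q_m-\MSE=\Big(\sum_uw_u^2\Big)\big(\av{\eps_{k+v}^2}-\sigma^2\big)+o_p(1).
\]
The weights are not all zero, by (i). Thus $Q_m\to\MSE$ implies \eqref{eq-V}.

\paragraph{Section \ref{sub-V}: failure of selection.} Take the grid $\mathbb Z+\frac12$ and $\mu_0(x)=\mu_1(x)=x^3/10$. Let $\eps_x=\pm2^{|x|}$ with probability $4^{-|x|}/2$ each, and $\eps_x=0$ otherwise. Assumptions 1--4 hold with $\sigma^2=1$. Consider the following two local linear candidates, for which $w_{-u}=-w_u$.
\[
\begin{array}{ccccc}
\hline
b & (w_{1/2},w_{3/2},\dots) & \sum_u w_u^2 & B & \MSE\\ \hline
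2 & (3,-1)/2 & 5 & -0.3 & 5.09\\
3 & (13,4,-5)/12 & 35/12 & -1.05 & 4.019\ldots\\ \hline
\end{array}
\]
By the Borel--Cantelli lemma, almost surely only finitely many errors are nonzero. Then \eqref{eq-key} gives $Q_m\to B^2$. The rule eventually selects $b=2$, although $b=3$ has the lower MSE.

\paragraph{Section \ref{sub-random}.} Let the design be a Poisson process of rate one, let the errors be independent $N(0,1)$ variables independent of the design, and let $\mu_0(x)=\mu_1(x)=\theta x^3$ with $\theta>0$. Compare $p=1$ with $p=3$, taking $b=k_0=1$. The weights are now random. To keep both estimators defined, set all weights in a window to zero unless each side has at least four points and the squared cubic weights sum to at most $M$.

Let $D_k=\sum_uw_uu^2$ for the linear weights at threshold $k$. The intercept from a linear fit to $u^2$ is close to $-a^2$ when the points cluster near $|u|=a$, and the two sides can cluster at different distances. We can therefore fix $M$ large enough that $P(D_0\neq0)>0$.

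By the Gauss--Markov theorem, the linear weights have a smaller sum of squares than the cubic weights unless the two coincide. They do not coincide when $D_0\neq0$, because the cubic weights give $\sum_uw_uu^2=0$. So the linear estimator has the strictly smaller expected conditional variance, by a margin that does not depend on $\theta$. The cubic estimator is conditionally unbiased. By Cauchy--Schwarz, the expected squared conditional bias of the linear estimator at zero is at most $2M\theta^2$, since the window holds two points on average. For small $\theta$, the linear estimator thus has the lower MSE.

At threshold $k$, however, the linear estimate is $3\theta kD_k+R_k$, where $R_k=\sum_uw_u(\theta u^3+\eps_{k+u})$ has a finite second moment that does not depend on $k$. Its criterion therefore satisfies
\[
Q_m\geq\tfrac92\theta^2\av{k^2D_k^2}-\av{R_k^2}.
\]
The $D_k$ with even $k$ are independent copies of $D_0$. By the strong law of large numbers, $\liminf\av{k^2D_k^2}\geq K^2E[D_0^2]/2$ almost surely for every integer $K$. So $Q_m\to\infty$ in probability for the linear candidate. For the cubic candidate, $E[Q_m]\leq M$. The cubic candidate is therefore selected with probability tending to one.

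\paragraph{Section \ref{sub-zero}.} Take the grid $\mathbb Z+\frac12$, independent $N(0,1)$ errors, $\mu_0=0$, $\mu_1(x)=3x/2$ and $b=2$. The local linear candidate is unbiased at zero and at every placebo threshold, so its MSE and the limit of its $Q_m$ both equal $5$. The order zero candidate has variance $1$. Its bias is $3/2$ at the real threshold and $3$ throughout the placebo zone. Its MSE is therefore $13/4<5$, while \eqref{eq-square} with $B$ replaced by $3$ gives $Q_m\to10>5$ in probability. The rule selects the worse candidate with probability tending to one.

\end{document}
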